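# Data-Dependent Poisoning Limits Every Learner to Logarithmically Many Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperceptible poisons are computed from the training set that they corrupt, but the stability analysis of adversarial training treats them as a fixed shift of the distribution. We determine what this dependence on the sample costs. Suppose that the loss of one example has curvature at most $\beta$, the population risk has curvature at most $1$, and every input may be moved by $\epsilon'$. We show that the poisoned sample, however large, is worth about $\tau=\ln(1/\epsilon')/\ln\beta$ evaluations of the population gradient. That many can always be simulated, and in the worst case no learner gets further, whatever its running time.

Consequently, the dimension-free minimax excess robust risk is $\Theta(\tau^{-2})$ when the population risk is convex, and $\tau^{-2}e^{-\Theta(\tau\sqrt\mu)}$ up to constants when it is $\mu$-strongly convex. A fixed poisoning map costs only $O(\beta\epsilon')$. Accelerated adversarial training with early stopping attains the optimal rates. Our attack is statistically undetectable, and for each fixed budget it needs only polynomially many parameters in the sample size.

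## 1 Introduction

A training set can be made useless by changes that nobody can see (Huang et al. 2021). Adversarial training (Madry et al. 2018) is the standard remedy, and stability attacks are designed to defeat it (Tao et al. 2022; Fu et al. 2022). The basic question is how much robust accuracy a poison of a given size can take from the best possible learner.

Wang, Liu, and Gao (2024) approached this question through on-average stability. They model an attack as a fixed map $P$, so that the poisoned examples are independent draws from a shifted distribution, and they bound the generalization gap on that distribution. Most attacks in their experiments, however, are fitted to the whole data set, which destroys independence.

For non-convex losses this difference could matter greatly. The stability recursion allows an error to be multiplied at every step. A fixed map cannot exploit this in a single pass, because each new example is independent of the current parameters. An attacker who has read the sample might. One could still hope that a better algorithm avoids the growth, or that it disappears when the population risk is convex.

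We show that neither hope is justified.

- **A transfer theorem.** The chain functions used in oracle lower bounds can be realized exactly as robust population risks. After poisoning, no learner advances more than about $\tau$ links along the chain (Theorem 8). The learner knows the loss, reads all the data, and has unlimited computation.
- **A matching simulation.** About $\tau$ steps of a Lipschitz first-order method survive every attack (Theorem 6). The two horizons agree to leading order as $\beta$ and $\tau$ grow.
- **Optimal rates.** We obtain the minimax excess risk for convex and strongly convex population risks (Theorem 9). In the convex case, a poison of size $\beta^{-\Omega(1/\sqrt\gamma)}$ already forces excess risk $\gamma$.

Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 states the results. Complete proofs are in Appendix A.

## 2 Related Works

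**Robust Generalization.** Robust learning can require more data than standard learning (Schmidt et al. 2018), and early stopping is an effective remedy for robust overfitting (Rice, Wong, and Kolter 2020). Our results give a setting in which early stopping is optimal among all defenses.

**Algorithmic Stability.** Hardt, Recht, and Singer (2016) analyzed SGD through the expansiveness of its updates. Kuzborskij and Lampert (2018) made the analysis data-dependent. Xiao et al. (2022) and Wang, Liu, and Gao (2024) carried these two analyses over to adversarial training. Attia and Koren (2021) showed that accelerated gradient descent is exponentially unstable. These results concern particular algorithms. Non-convex losses with a convex population risk were studied, without poisoning, by Sekhari, Sridharan, and Kale (2021).

**Data Poisoning.** Tao et al. (2021, 2022) analyzed adversarial training as a defense at the level of distributions, and Zhu et al. (2026) explain unlearnable examples through mutual information. Blanc and Valiant (2024) proved that sample-dependent and sample-independent adversaries are equivalent once the sample size is a large enough polynomial in the logarithm of the domain size. In our instances that logarithm exceeds the sample size. Separations between the two adversaries are known for mean testing (Canonne et al. 2023) and distribution learning (Lechner, Bie, and Kamath 2025). Those works corrupt a fraction of the sample, whereas we perturb all examples slightly.

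**Lower-Bound Techniques.** Our construction borrows several ideas. The quadratic chain is from Nesterov (2004), and flattening its links near zero follows Woodworth and Srebro (2016); see also Carmon et al. (2020). Exploiting a direction that no training example constrains goes back to Shalev-Shwartz et al. (2010) and Feldman (2016). Using low-degree polynomials to keep the instance small is inspired by the short code of Barak et al. (2015). Our polynomials are nonclassical in the sense of Tao and Ziegler (2012), and Lemma 10(b) is a version of their known separation property (Bergelson, Tao, and Ziegler 2010).

## 3 Preliminaries

### 3.1 Robust Risk

An example is $z=(x,y)\in[0,1]^d\times\mathcal Y$, where $\mathcal Y$ is finite. Parameters lie in the closed Euclidean unit ball $\Theta\subset\mathbb R^k$. Let $\mathcal B_\epsilon(z)$ be the set of examples $(x',y)$ with $\|x'-x\|_p\le\epsilon$. For a loss $l\ge0$, the adversarial loss and the robust risk are
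$$h(\theta,z)=\max_{z'\in\mathcal B_\epsilon(z)}l(\theta,z'),\qquad \mathcal R_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,h(\theta,z).$$
Standard learning is the case $\epsilon=0$. A function is *$M$-smooth* if its gradient is $M$-Lipschitz. Gradients are taken in $\theta$, and $C$ denotes universal constants.

### 3.2 Poisoning Attacks

**Definition 1.** An *attack* with budget $\epsilon'$ is a possibly randomized map $\mathcal P$ that takes $S=(z_1,\dots,z_n)$ to $(\tilde z_1,\dots,\tilde z_n)$ with $\tilde z_i\in\mathcal B_{\epsilon'}(z_i)$. It is a *fixed map* if $\tilde z_i=P(z_i)$ for one function $P$ chosen before $S$ is drawn.

A *learner* $\mathcal A$ is any randomized map from samples to $\Theta$. It may depend on $l$, $\epsilon$ and $\epsilon'$. Its *excess risk* is measured on the clean distribution:
$$\mathbb E_{S\sim\mathcal D^n,\mathcal P,\mathcal A}\,\mathcal R_{\mathcal D}\big(\mathcal A(\mathcal P(S))\big)-\min_\Theta\mathcal R_{\mathcal D}.$$

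## 4 Theoretical Results

### 4.1 Lipschitz Conditions

We use the first two assumptions of Wang, Liu, and Gao (2024), with one bound for all three constants.

**Assumption 2.** The loss is continuous, $\|\nabla l\|\le\beta$, and
$$\|\nabla l(\theta,(x,y))-\nabla l(\theta',(x',y))\|\le\beta\big(\|\theta-\theta'\|+\|x-x'\|_p\big).$$

The loss of a single example need not be convex. In the algorithms below, the inner maximization may return any point of the adversarial ball, so inexact attacks such as PGD are covered.

**Lemma 3.** Under Assumption 2, if $\mathcal R_{\mathcal D}$ is continuously differentiable, then $\|\nabla\mathcal R_{\mathcal D}(\theta)-\mathbb E_z\nabla l(\theta,z)\|\le\beta\epsilon$ on $\Theta$.

The standard analysis of SGD then shows that fixed maps do little harm.

**Proposition 4.** Suppose in addition that $\mathcal R_{\mathcal D}$ is convex. Against every fixed map, one pass of projected SGD adversarial training with iterate averaging has excess risk at most $\beta/\sqrt n+2\beta(2\epsilon+\epsilon')$.

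### 4.2 Gradient Steps That Survive Poisoning

**Definition 5.** A *first-order method* starts at a fixed $\theta_1\in\Theta$, receives a vector $g_t$ at $\theta_t$, and moves to $\theta_{t+1}=\Psi_t(g_1,\dots,g_t)\in\Theta$. It is *$\Lambda$-Lipschitz*, for $\Lambda\ge1$, if
$$\|\Psi_t(g)-\Psi_t(g')\|\le\sum_{j\le t}\Lambda^{t-j+1}\|g_j-g_j'\|.$$

**Theorem 6.** Let Assumption 2 hold and let $\mathcal R_{\mathcal D}$ be continuously differentiable. Run a $\Lambda$-Lipschitz method with the exact gradients of $\mathcal R_{\mathcal D}$, giving $\theta_t$. Run it with full-batch adversarial gradients on $\mathcal P(S)$, giving $\tilde\theta_t$. For every attack,
$$\mathbb E\|\tilde\theta_{t+1}-\theta_{t+1}\|\le\big(\Lambda(1+\beta)\big)^t\big(2\epsilon+\epsilon'+n^{-1/2}\big).$$

This is the usual stability recursion. When $\epsilon\le\epsilon'$ and $n\ge\epsilon'^{-2}$, it is informative for about $\ln(1/\epsilon')/\ln(\Lambda(1+\beta))$ steps.

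### 4.3 A Limit for Every Learner

Our main theorem shows that the horizon of this crude recursion is a limit on the information in the sample.

**Definition 7.** Let $0<r\le1$. An *$r$-chain* of length $T\ge2$ is a function
$$f(u)=-\alpha u_1+\sum_{t=1}^{T-1}\varphi_t(u_t,u_{t+1}),\qquad u\in\mathbb R^T,$$
where $|\alpha|\le1$ and each $\varphi_t$ is $1$-smooth and vanishes on the disc of radius $r$ about the origin.

A gradient method started at zero reaches at most one new coordinate of a chain in each step.

**Theorem 8.** Let $\beta\ge\beta_0:=10^6$, $p\in[2,\infty]$, $\epsilon\in[0,\frac14]$, $\epsilon'\in(0,\frac14]$, $\mu\in[0,1]$ and $n\ge1$. Put
$$t_*=\left\lfloor3+\frac{\ln(1/\epsilon')}{\ln(\beta/400)}\right\rfloor.$$
For every $r$-chain $f$ of length $T$, there are a loss satisfying Assumption 2, a finite family of distributions $\mathcal D_c$, matrices $U_c\in\mathbb R^{k\times T}$ with orthonormal columns, and an attack $\mathcal P$ with budget $\epsilon'$, with the following properties. In items 2 and 3, $c$ is uniform and $S\sim\mathcal D_c^n$.

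1. On $\Theta$, $\ \mathcal R_{\mathcal D_c}(\theta)=f(U_c^\top\theta)+\frac\mu2\|\theta\|^2+\text{const}$.
2. The output $\hat\theta=\mathcal A(\mathcal P(S))$ of every learner satisfies $\ \mathbb E\sum_{t>t_*}(U_c^\top\hat\theta)_t^2\le r^2$.
3. There is a uniformly distributed index $\tilde c$ such that, given $\tilde c$, the poisoned sample has law $\mathcal D_{\tilde c}^n$. In particular, $\mathcal P(S)$ and $S$ have the same law.
4. The dimensions satisfy $k,d\le\big(nT\beta/(r\epsilon')\big)^{C\ln(1/\epsilon')}$.

**Proof sketch.** The index $c$ lies in a finite abelian group. The input encodes $c$, and a label reveals a random coset containing $c$. The $n$ cosets share many neighbors of $c$ whose inputs are within $\epsilon'$ of the true one. An attacker who has read the labels substitutes one of these neighbors.

This substitution turns the first column of $U_c$ by an angle of order $\epsilon'$. Each later column turns by a factor of order $\beta$ more, so the columns beyond $t_*$ are lost completely.

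The main difficulty is that the loss attached to a coset must serve all of its members. We assign to each member a region of parameter space on which the loss equals that member's chain. Because consecutive angles have bounded ratio, the pieces extend to one $O(\beta)$-smooth function. Any fixed $\theta$ lies in the region of the true $c$ with high probability. A rare label corrects the remaining error and makes item 1 exact.

### 4.4 Convex Robust Risks

Let $\mathfrak M$ be the dimension-free minimax excess risk,
$$\mathfrak M=\sup_{k,d,\mathcal Y,l}\ \inf_{\mathcal A}\ \sup_{\mathcal D,\mathcal P}\ \Big[\mathbb E\,\mathcal R_{\mathcal D}\big(\mathcal A(\mathcal P(S))\big)-\min_\Theta\mathcal R_{\mathcal D}\Big].$$
Here $l$ satisfies Assumption 2, $\mathcal P$ has budget $\epsilon'$, and $\mathcal R_{\mathcal D}$ is $1$-smooth and $\mu$-strongly convex on $\Theta$. The value $\mu=0$ means convex.

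**Theorem 9.** Let $\beta\ge\beta_0$, $p\in[2,\infty]$, $\mu\in[0,\frac12]$ and $\tau=\ln(1/\epsilon')/\ln\beta\ge4$. If $\epsilon\le\epsilon'$ and $n\ge\epsilon'^{-2}$, then
$$\frac{e^{-C\tau\sqrt\mu}}{C\tau^2}\ \le\ \mathfrak M\ \le\ \frac{Ce^{-\tau\sqrt\mu/C}}{\tau^2}.$$
The upper bound is attained by accelerated adversarial training with restarts, stopped after $\lfloor\tau/4\rfloor$ steps. The lower bound holds for all $n\ge1$ and $\epsilon\le\frac14$. For fixed $\beta,\mu,\epsilon'$, its dimensions are polynomial in $n$.

**Proof sketch.** Apply Theorem 6 to an accelerated method and Theorem 8 to Nesterov's chain with flattened links.

**Comparison.** Take $\beta$ constant, $\epsilon\le\epsilon'$ and $n\ge\epsilon'^{-2}$, and suppress factors that depend only on $\mu$.

| Robust risk | Fixed map | Attack that reads the sample |
|---|---|---|
| Convex | $O(\epsilon')$ | $\Theta\big(1/\ln^2(1/\epsilon')\big)$ |
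| $\mu$-strongly convex | $O(\epsilon')$ | $\epsilon'^{\,\Theta(\sqrt\mu)}$ |

In the convex case, the fixed-map model overestimates the tolerable budget exponentially. The horizon depends on the curvature $\beta$ of individual examples, even when the population risk is well conditioned. For example, with $\mu=\frac12$, a poison of size $\beta^{-4}$ forces a constant excess risk for arbitrarily large $\beta$.

### 4.5 Poisoned Generalization Gap

Wang, Liu, and Gao (2024) poison the training and test sets together and observe that effective attacks narrow the gap between them. Item 3 of Theorem 8, applied to the union of the two sets, shows how little such measurements can reveal.

The poisoned data are exactly an independent sample from $\mathcal D_{\tilde c}$, whose robust risk is a rotated copy of the clean one. For the convex instance, Proposition 4 shows that SGD has excess risk at most $\beta/\sqrt n+4\beta\epsilon$ on $\mathcal D_{\tilde c}$, and the held-out examples are fresh draws from that distribution. Its excess risk on $\mathcal D_c$ is nevertheless $\Omega(\tau^{-2})$ on average over $c$. No test on the data can tell whether the attack took place.

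## 5 Conclusion

A poison that depends on the training set turns lower bounds on the number of gradient evaluations into lower bounds on learning. A budget $\epsilon'$ leaves about $\ln(1/\epsilon')/\ln\beta$ usable evaluations, and the optimal defense spends them on the fastest method available. The exponential growth in non-convex stability recursions is therefore unavoidable for every learner, even when the population risk is strongly convex.

**Limitations and future works.** The results are worst-case, and we report no experiments. The hard instance is synthetic: its examples share one input, and its label set is large. Its dimension is a polynomial in $n$ of degree $O(\ln(1/\epsilon'))$, and we do not know whether a fixed degree suffices. The lower bound does not cover $p<2$ or losses with Lipschitz Hessians.

## References

- Attia, A., and Koren, T. 2021. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*.
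- Auslender, A., and Teboulle, M. 2006. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*
- Azagra, D., Le Gruyer, E., and Mudarra, C. 2018. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*
- Barak, B., et al. 2015. Making the long code shorter. *SIAM J. Comput.*
- Bergelson, V., Tao, T., and Ziegler, T. 2010. An inverse theorem for the uniformity seminorms associated with the action of $\mathbb F_p^\infty$. *GAFA*.
- Blanc, G., and Valiant, G. 2024. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Canonne, C., et al. 2023. The full landscape of robust mean testing. *FOCS*.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.*
- Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
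- Fu, S., et al. 2022. Robust unlearnable examples. *ICLR*.
- Hardt, M., Recht, B., and Singer, Y. 2016. Train faster, generalize better. *ICML*.
- Huang, H., et al. 2021. Unlearnable examples: Making personal data unexploitable. *ICLR*.
- Kuzborskij, I., and Lampert, C. 2018. Data-dependent stability of stochastic gradient descent. *ICML*.
- Lechner, T., Bie, A., and Kamath, G. 2025. On the learnability of distribution classes with adaptive adversaries. *ICML*.
- Madry, A., et al. 2018. Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
- Rice, L., Wong, E., and Kolter, Z. 2020. Overfitting in adversarially robust deep learning. *ICML*.
- Schmidt, L., et al. 2018. Adversarially robust generalization requires more data. *NeurIPS*.
- Sekhari, A., Sridharan, K., and Kale, S. 2021. SGD: The role of implicit regularization, batch-size and multiple-epochs. *NeurIPS*.
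- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. 2010. Learnability, stability and uniform convergence. *JMLR*.
- Tao, L., et al. 2021. Better safe than sorry: Preventing delusive adversaries with adversarial training. *NeurIPS*.
- Tao, L., et al. 2022. Can adversarial training be manipulated by non-robust features? *NeurIPS*.
- Tao, T., and Ziegler, T. 2012. The inverse conjecture for the Gowers norm over finite fields in low characteristic. *Ann. Comb.*
- Tseng, P. 2010. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Program.*
- Wang, Y., Liu, S., and Gao, X.-S. 2024. Data-dependent stability analysis of adversarial training. arXiv:2401.03156.
- Wells, J. C. 1973. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*
- Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
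- Xiao, J., et al. 2022. Stability analysis and generalization bounds of adversarial training. *NeurIPS*.
- Zhu, Y., Miao, Y., Dong, Y., and Gao, X.-S. 2026. Why do unlearnable examples work: A novel perspective of mutual information. arXiv:2603.03725.

## A Proofs

### A.1 Proofs of Lemma 3 and Proposition 4

For $z'\in\mathcal B_\epsilon(z)$, the function $l(\cdot,z')-l(\cdot,z)$ is $\beta\epsilon$-Lipschitz. Maxima and expectations preserve this property, so $\mathcal R_{\mathcal D}-\mathbb E\,l(\cdot,z)$ is $\beta\epsilon$-Lipschitz. This proves Lemma 3 in the interior of $\Theta$, and continuity extends it to the boundary.

For Proposition 4, start at zero and use step size $1/(\beta\sqrt n)$. The gradients $g_t$ have norm at most $\beta$. Telescoping the squared distance to a minimizer $\theta^*$ gives
$$\frac1n\sum_t\langle g_t,\theta_t-\theta^*\rangle\le\beta/\sqrt n.$$
Under a fixed map, $z_t$ is independent of $\theta_t$. By Lemma 3, $\mathbb E[g_t\mid\theta_t]$ is within $\beta(2\epsilon+\epsilon')$ of $\nabla\mathcal R_{\mathcal D}(\theta_t)$. Convexity and $\|\theta_t-\theta^*\|\le2$ finish the proof. ∎

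### A.2 Proof of Theorem 6

Let $\zeta=2\epsilon+\epsilon'+n^{-1/2}$ and $e_t=\mathbb E\|\tilde\theta_t-\theta_t\|$. The computed gradient $\tilde g_t$ is within $\beta(\|\tilde\theta_t-\theta_t\|+\epsilon+\epsilon')$ of $\frac1n\sum_i\nabla l(\theta_t,z_i)$. Since $\theta_t$ is deterministic, the expected distance of this average from its mean is at most $\beta/\sqrt n$. Lemma 3 now gives
$$\mathbb E\|\tilde g_t-\nabla\mathcal R_{\mathcal D}(\theta_t)\|\le\beta(e_t+\zeta).$$
Hence $e_{t+1}\le E_{t+1}:=\sum_{j\le t}\Lambda^{t-j+1}\beta(e_j+\zeta)$. We have $E_1=0$ and $E_{t+1}+\zeta\le\Lambda(1+\beta)(E_t+\zeta)$, and induction proves the claim. ∎

### A.3 Proof of Theorem 8

Fix the parameters
$$\nu=\lceil\log_2(2/\epsilon')\rceil,\quad m=\lfloor\beta/360\rfloor,\quad b=\sqrt2\,m,\quad t_0=1+\lceil\nu/\log_2m\rceil,$$
$$\lambda=\frac{r^2}{2n},\quad \eta=\frac{r4^{-\nu}}8,\quad \xi=\Big(\frac{\lambda\eta}{2T}\Big)^2,\quad s=\Big\lceil2\log_2\frac{4m^24^\nu}{\xi}\Big\rceil,\quad N=(n+1)s.$$
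Since $2^\nu\le4/\epsilon'$ and $m\ge\beta/400\ge4$, we have $t_0\le t_*$. We need four lemmas.

#### The index group

For $a\in\mathbb F_2^N$, let $\chi_a(\omega)\in\{0,1\}$ be the parity $\langle a,\omega\rangle$, regarded as a function $\mathbb F_2^N\to\mathbb Z/2^\nu\mathbb Z$. Let $\mathcal C$ be the additive group generated by these functions. Write
$$\mathrm e(j)=\exp(2\pi ij/2^\nu),\qquad K(g)=\mathbb E_\omega\,\mathrm e(g(\omega)).$$
Let $W$ be a list of $s$ independent uniform vectors of $\mathbb F_2^N$. Let $\mathcal C_W$ be the subgroup of functions in $\mathcal C$ that are invariant under translation by each vector of $W$.

**Lemma 10.**

(a) $\log_2|\mathcal C|\le\nu(N+1)^\nu$.

(b) $1-|K(g)|^2\ge4^{1-\nu}$ for every nonzero $g\in\mathcal C$.

(c) For every $g\in\mathcal C$, $\ \mathbb E_W\max_{g'\in\mathcal C_W}|K(g-g')-K(g)\overline{K(g')}|\le2^{-s/2}$.

*Proof.* (a) Over the integers, $\chi_a=\frac12\big(1-\prod_{j:a_j=1}(1-2\omega_j)\big)$. Its monomials of degree above $\nu$ have coefficients divisible by $2^\nu$. Every element of $\mathcal C$ is therefore a multilinear polynomial of degree at most $\nu$ modulo $2^\nu$.

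(b) Let $\partial_wg=g(\cdot+w)-g$. Since $\partial_w\chi_a=\chi_a(w)(1-2\chi_a)$, all $\nu$-fold derivatives of $g$ are constant. The function $g$ itself is not constant, because $g(0)=0$.

Choose a nonconstant derivative $g^*$ of $g$ of maximal order $j$, so that $0\le j\le\nu-1$. Some $\partial_wg^*$ is a nonzero constant $j'$. Translating by $w$ gives $K(g^*)=\mathrm e(j')K(g^*)$, so $K(g^*)=0$.

Now $\Delta(g)=\sqrt{1-|K(g)|^2}$ is the $L^2$ distance from $\mathrm e(g)$ to the constants. Thus, for any function $g$,
$$\Delta(\partial_wg)\le\|\mathrm e(\partial_wg)-1\|_{L^2}=\|\mathrm e(g(\cdot+w))-\mathrm e(g)\|_{L^2}\le2\Delta(g).$$
It follows that $1=\Delta(g^*)\le2^{\nu-1}\Delta(g)$.

(c) Let $\Pi_W$ be the orthogonal projection onto $W$-invariant functions, and let $\psi=\mathrm e(g)-K(g)$. For $g'\in\mathcal C_W$, the difference in (c) equals $\langle\Pi_W\psi,\mathrm e(g')\rangle$, so its modulus is at most $\|\Pi_W\psi\|_{L^2}$. The projection keeps each nonconstant Walsh character with probability $2^{-s}$. Parseval's identity gives $\mathbb E\|\Pi_W\psi\|_{L^2}^2\le2^{-s}$. ∎

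#### The columns

Put $k_0=\lceil72\xi^{-2}\ln(4|\mathcal C|)\rceil$.

**Lemma 11.** There are unit vectors $v_t(c)\in\mathbb R^{2k_0}$, for $t\le T$ and $c\in\mathcal C$, with the following properties. For $c\ne c'$, write $\rho_t=\langle v_t(c),v_t(c')\rangle$ and $\sigma_t=\sqrt{1-\rho_t^2}$.

(a) $\rho_t\ge-\frac12$, $\ \sigma_t\ge2^{-\nu}$, and $b^{-1}\le\sigma_{t+1}/\sigma_t\le b$.

(b) $|\rho_t|\le\xi/6$ for $t>t_0$.

(c) $\sqrt{k_0}\|v_1(c)\|_\infty\le1$ and $\sqrt{k_0}\|v_1(c+\chi_a)-v_1(c)\|_\infty\le2\pi2^{-\nu}$.

(d) For all $c$, $t$ and $\|\vartheta\|\le1$,
$$\mathbb E_W\max_{c'\in c+\mathcal C_W}\big|\big\langle v_t(c')-\langle v_t(c'),v_t(c)\rangle v_t(c),\ \vartheta\big\rangle\big|\le\sqrt\xi.$$

*Proof.* For $t\le t_0$, let $J_t=m^{2(t-1)}$ and $K_t(g)=|K(g)|^{2J_t}$. Note that $4^\nu\le J_{t_0}\le m^24^\nu$. The function $K_t$ is the mean of the random character
$$\gamma(g)=\mathrm e\Big(\sum_{i\le J_t}\big(g(\omega_i)-g(\omega_i')\big)\Big)$$
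of $\mathcal C$, where all $\omega_i,\omega_i'$ are independent and uniform. For $t>t_0$, let $K_t(g)=\mathbf 1\{g=0\}$, which is the mean of a uniformly random character.

For each $t$, draw $k_0$ such characters and set $v_t(c)=k_0^{-1/2}(\gamma_j(c))_j\in\mathbb C^{k_0}=\mathbb R^{2k_0}$. The real inner product $\langle v_t(c),v_t(c')\rangle$ is a function $\hat K_t(c-c')$ of the difference. By Hoeffding's inequality and a union bound, some draw satisfies $|\hat K_t-K_t|\le\xi/6$ on all of $\mathcal C$. Fix it. This gives (b). Property (c) holds because $|\chi_a(\omega)-\chi_a(\omega')|\le1$.

For $g\ne0$, Lemma 10(b) and Bernoulli's inequality give
$$4^{1-\nu}\le1-K_t^2\le1-K_{t+1}^2\le m^2(1-K_t^2).$$
At $t=t_0$, the last inequality uses $K_{t_0}(g)\le e^{-4}$. Replacing $K_t$ by $\hat K_t$ multiplies $1-K_t^2$ by a factor in $[\frac34,\frac54]$, and $\hat K_t\ge-\xi/6$. This proves (a).

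For (d), let $\tilde v(g)=v_t(c+g)-\hat K_t(g)v_t(c)$. Then
$$\langle\tilde v(g),\tilde v(g')\rangle=\hat K_t(g-g')-\hat K_t(g)\hat K_t(g').$$
We claim that, for every fixed $g$,
$$\mathbb E_W\max_{g'\in\mathcal C_W}|\langle\tilde v(g),\tilde v(g')\rangle|\le\xi.\tag{1}$$
Replacing $\hat K_t$ by $K_t$ costs at most $\xi/2$. For $t\le t_0$, Lemma 10(c) bounds what remains by $2J_t2^{-s/2}\le\xi/2$. For $t>t_0$, what remains is zero if $g=0$ and is $\Pr(g\in\mathcal C_W)$ otherwise. Taking $g'=g$ in Lemma 10(c) and using Lemma 10(b) bounds this probability by $4^\nu2^{-s/2}\le\xi/2$. This proves (1).

For each $W$, choose a vector $\tilde v_W=\pm\tilde v(g_W)$, with $g_W\in\mathcal C_W$, such that $\langle\tilde v_W,\vartheta\rangle$ equals the maximum in (d). The left side of (d) is at most $\|\mathbb E\tilde v_W\|$. For an independent copy $W'$, conditioning on $W$ and applying (1) gives
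$$\|\mathbb E\tilde v_W\|^2=\mathbb E\langle\tilde v_W,\tilde v_{W'}\rangle\le\xi.\qquad∎$$

#### Gluing the chains

We use the extension theorem of Wells (1973); see also Azagra, Le Gruyer, and Mudarra (2018). Let values $F$ and vectors $G$ be given on an arbitrary subset of a Hilbert space. They are the values and gradients of an $L$-smooth function on the whole space if, for all $\theta,\theta'$ in the subset,
$$F(\theta')-F(\theta)-\tfrac12\langle G(\theta)+G(\theta'),\theta'-\theta\rangle\le\tfrac L4\|\theta'-\theta\|^2-\tfrac1{4L}\|G(\theta')-G(\theta)\|^2.$$

**Lemma 12.** A $5M$-smooth extension exists if, for all $\theta,\theta'$ in the subset,
$$|F(\theta')-F(\theta)-\langle G(\theta),\theta'-\theta\rangle|\le M\|\theta'-\theta\|^2,\qquad\|G(\theta')-G(\theta)\|\le M\|\theta'-\theta\|.$$

*Proof.* Average the first inequality over the two orders of the pair, and use $1\le\frac54-\frac1{20}$. ∎

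Fix a link $t<T$ and write $\varphi=\varphi_t$. Define an isometry $A_c:\mathbb R^2\to\mathbb R^{2k_0}\times\mathbb R^{2k_0}$ by $A_cu=(u_1v_t(c),u_2v_{t+1}(c))$, and let $\Phi_c(\theta)=\varphi(A_c^\top\theta)$. For $c\in V\subseteq\mathcal C$, define the open set
$$\Omega_c(V)=\{\theta:\ \|A_{c'}^\top(I-A_cA_c^\top)\theta\|<\eta\ \text{ for all }c'\in V\}.$$

**Lemma 13.** For every nonempty $V\subseteq\mathcal C$, there is a $125b$-smooth function $\Phi_V$ that equals $\Phi_c$ on $\Omega_c(V)$ simultaneously for all $c\in V$.

*Proof.* Let $\theta\in\Omega_c(V)$ and $\theta'\in\Omega_{c'}(V)$. We show that
$$|\Phi_c(\theta')-\Phi_{c'}(\theta')|\le24b\|\theta-\theta'\|^2,\qquad\|\nabla\Phi_c(\theta')-\nabla\Phi_{c'}(\theta')\|\le10b\|\theta-\theta'\|.\tag{2}$$
This makes the prescribed values and gradients consistent on overlaps. Since $\Phi_c$ is $1$-smooth, it also gives the hypotheses of Lemma 12 with $M=25b$.

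We may assume $c\ne c'$. Put
$$\Gamma=A_c^\top A_{c'}=\operatorname{diag}(\rho_t,\rho_{t+1}),\qquad\Sigma=\operatorname{diag}(\sigma_t,\sigma_{t+1}),\qquad u=A_{c'}^\top\theta'.$$
Let $\sigma_-\le\sigma_+$ be the diagonal entries of $\Sigma$. Since $\theta'\in\Omega_{c'}(V)$, we have $A_c^\top\theta'=\Gamma u+e$ with $\|e\|<\eta$.

If $\|u\|\le r/2$, both $u$ and $A_c^\top\theta'$ lie in the open disc on which $\varphi$ vanishes, and (2) is immediate.

Otherwise let $\delta=\|\Sigma u\|\ge\sigma_-r/2$. By Lemma 11(a),
$$\eta\le\sigma_-\delta/4,\qquad\sigma_+\|u\|\le b\delta.$$
Consider $H=A_{c'}-A_c\Gamma$. The columns of $H\Sigma^{-1}$ are orthonormal. Moreover, $\|H^\top\theta\|<\eta$ and $H^\top\theta'=\Sigma^2u-\Gamma e$. Therefore
$$\|\theta'-\theta\|\ge\|\Sigma^{-1}H^\top(\theta'-\theta)\|\ge\delta-2\eta/\sigma_-\ge\delta/2.\tag{3}$$

Since $\rho_j\ge-\frac12$, we have $1-\rho_j\le2\sigma_j^2$. It follows that
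$$\|A_c-A_{c'}\|\le2\sigma_+,\qquad\|A_c^\top\theta'-u\|\le2\sigma_+\delta+\eta\le3\sigma_+\delta.$$
Also $\|A_c^\top\theta'\|\le2\|u\|$, and $\|\nabla\varphi(w)\|\le\|w\|$ for all $w$. The two values in (2) thus differ by at most $2\|u\|\cdot3\sigma_+\delta\le6b\delta^2$. The two gradients differ by at most $3\sigma_+\delta+2\sigma_+\|u\|\le5b\delta$. Together with (3), this proves (2). ∎

We now prove Theorem 8.

**Step 1: the labels.** Let $k=2k_0T$ and split $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(T)}$. Column $t$ of $U_c$ is $v_t(c)$, placed in block $t$.

Let $G_c$ and $G_V$ be the sums over all links of $\Phi_c$ and $\Phi_V$, with link $t$ acting on blocks $t$ and $t+1$. Links of equal parity use disjoint blocks, so $G_c$ is $2$-smooth and $G_V$ is $250b$-smooth. Both have zero value and zero gradient at the origin.

Take $V=c+\mathcal C_W$. The two functions agree on the open set $O_W$ of parameters that lie in $\Omega_c(V)$ for every link. By Lemma 11(d), Markov's inequality at level $\eta/2$, and a union bound over the blocks,
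$$\Pr(\theta\notin O_W)\le2T\sqrt\xi/\eta=\lambda\qquad\text{for each }\theta\in\Theta.$$
The gradient of $G_c-G_V$ is $(250b+2)$-Lipschitz and vanishes on $O_W$. Its change along a segment is therefore at most $250b+2$ times the length of the part of the segment outside $O_W$. Taking expectations shows that $G_c-\mathbb E_WG_{c+\mathcal C_W}$ is $(250b+2)\lambda$-smooth on $\Theta$. Hence
$$G_c^*=G_c+\frac{1-\lambda}\lambda\big(G_c-\mathbb E_WG_{c+\mathcal C_W}\big)$$
is $(250b+4)$-smooth on $\Theta$, with zero value and gradient at the origin.

Under $\mathcal D_c$, the label is drawn as follows.

- With probability $1-\lambda$, it is the *ordinary* label $y=(W,V)$, where $V=c+\mathcal C_W$. Set $G^y=G_V$.
- With probability $\lambda$, it is the *rare* label $y=c$. Set $G^y=G_c^*$.

The function $G^y$ is determined by the label alone, and $\mathbb E\,G^y=G_c$ under $\mathcal D_c$.

**Step 2: the inputs.** Let $d=4k_0$. Under $\mathcal D_c$, the input is always
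$$x_c=\tfrac12\mathbf 1+\tfrac14d^{-1/p}\sqrt{k_0}\,\big(v_1(c),-v_1(c)\big).$$
Put $x_c^+=x_c+\epsilon d^{-1/p}\mathbf 1$. Both points lie in $[0,1]^d$, at distance $\epsilon$ from each other.

For $x=(x',x'')$, let $Q(x)$ be the projection of $2d^{1/p}k_0^{-1/2}(x'-x'')$ onto the unit ball. Then $Q(x_c^+)=v_1(c)$. Since $\|\cdot\|_2\le d^{1/2-1/p}\|\cdot\|_p$ for $p\ge2$, the map $Q$ is $6$-Lipschitz from $\ell_p$ to $\ell_2$.

For $c'\ne c$, we have $x_{c'}^+-x_c=\epsilon d^{-1/p}\mathbf 1+(w,-w)$ with $w\ne0$. Its $\ell_p$ norm exceeds $\epsilon$, by strict convexity for $p<\infty$ and directly for $p=\infty$. As $\mathcal C$ is finite, all these norms are at least $\epsilon+\kappa$ for some $\kappa>0$. Define
$$B(x)=\min\Big\{2,\ \max\{6,2/\kappa\}\cdot\min_{c'}\|x-x_{c'}^+\|_p\Big\},$$
$$l(\theta,(x,y))=G^y(\theta)+\tfrac\mu2\|\theta\|^2-\alpha\langle Q(x),\theta^{(1)}\rangle-B(x)+\beta+3.$$
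This loss is non-negative, and it satisfies Assumption 2 because $250b+6\le360m\le\beta$.

If $\|x-x_c\|_p\le\epsilon$, then
$$B(x)\ge\min\{2,\,6\|x-x_c^+\|_p\}\ge\|Q(x)-v_1(c)\|.$$
The inner maximum at $(x_c,y)$ is therefore attained at $x_c^+$, for every $\theta\in\Theta$. Averaging over the label proves item 1.

**Step 3: the attack.** The inputs $x_c$ are distinct, so the attacker can read $c$ from the sample. If a rare label occurs, it sets $a=0$. Otherwise it draws $a$ uniformly from the subspace $Z\subseteq\mathbb F_2^N$ orthogonal to all vectors of $W_1,\dots,W_n$. This subspace has $|Z|\ge2^{N-ns}=2^s$.

The attacker replaces every input by $x_{\tilde c}$, where $\tilde c=c+\chi_a$. By Lemma 11(c), each input moves by at most $\frac\pi22^{-\nu}\le\epsilon'$.

Call the lists $W_i$, together with the coins that select the label types, the *seeds*. Since $\chi_a\in\mathcal C_{W_i}$, we have $c+\mathcal C_{W_i}=\tilde c+\mathcal C_{W_i}$. The poisoned sample is thus exactly the clean sample generated by $\tilde c$ from the same seeds. The index $c$ is uniform and independent of the seeds and $a$, so $\tilde c$ is too. This proves item 3.

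**Step 4: the learner.** A rare label occurs with probability at most $n\lambda=r^2/2$, and the sum in item 2 never exceeds $1$.

Suppose that no rare label occurs, and condition on $\tilde c$, the seeds and the learner's randomness. Then $\hat\theta$ is fixed, while $c=\tilde c-\chi_a$ is uniform on $|Z|$ distinct indices. For $t>t_0$, Lemma 11(b) bounds the norm of the Gram matrix of the corresponding vectors $v_t(c)$ by $1+|Z|\xi/6$. Hence, conditionally,
$$\mathbb E\sum_{t>t_0}\langle v_t(c),\hat\theta^{(t)}\rangle^2\le\Big(2^{-s}+\frac\xi6\Big)\|\hat\theta\|^2\le\frac{r^2}2.$$
Since $t_0\le t_*$, item 2 follows.

Finally, $1/\xi$ and $N+1$ are bounded by a fixed power of $nT\beta/(r\epsilon')$. Lemma 10(a) and the definition of $k_0$ give item 4. ∎

### A.4 Proof of Theorem 9

**Upper bound.** We use the accelerated method with feasible queries of Auslender and Teboulle (2006); see Tseng (2010). A run starts from $u=v=\theta_{\rm init}$. Its step $j=0,1,\dots$ uses $\gamma=2/(j+2)$, requests the gradient $g$ at $(1-\gamma)u+\gamma v$, and sets
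$$v^+=\Pi_\Theta(v-g/\gamma),\qquad u^+=(1-\gamma)u+\gamma v^+.$$
For a convex $1$-smooth objective and exact gradients, the error of $u$ after $j\ge1$ steps is at most $2\|\theta_{\rm init}-\theta^*\|^2/(j+1)^2$.

If $\mu>0$, a run of length $\ell=\lceil4/\sqrt\mu\rceil$ therefore divides the squared distance to $\theta^*$ by at least $4$. Start at zero with a budget of $t=\lfloor\tau/4\rfloor\ge\tau/8$ steps. Perform $\lfloor t/(2\ell)\rfloor$ such runs, or none if $\mu=0$, and spend the remaining steps on a final run. With exact gradients, the error is at most $C\tau^{-2}e^{-\tau\sqrt\mu/C}$.

This method is $2$-Lipschitz. Indeed, for two executions, let $e=\|u-u'\|+\gamma\|v-v'\|$. This quantity bounds the distance between their queries and between their outputs. Each step, including a restart, gives $e^+\le2(e+\|g-g'\|)$.

The risk is $\beta$-Lipschitz, and $2\epsilon+\epsilon'+n^{-1/2}\le4\beta^{-\tau}$. By Theorem 6, using the poisoned sample adds at most
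$$\beta\,(2+2\beta)^t\cdot4\beta^{-\tau}\le4\beta^{1-\tau/2}\le4\beta^{-\tau/4}\le4e^{-3\tau}$$
to the risk. This term is absorbed in the stated bound.

**Lower bound.** Let $\bar\mu=\max\{\mu,\tau^{-2}\}\le\frac12$, and define $q\in(0,1)$ by $(1-q)^2/q=8\bar\mu$. Since $(1-q)^2/q\ge\ln^2q$, we have $q\ge e^{-3\sqrt{\bar\mu}}$. Choose $T>t_*$ with $q^{2(T-t_*)}\le\frac12$, and put
$$u_t^*=\sqrt{1-q^2}\,q^{t-1},\qquad\alpha=\Big(\frac{1-q}8+\bar\mu\Big)u_1^*,\qquad\phi_r(w)=\tfrac12(|w|-2r)_+^2,$$
$$f_r(u)=-\alpha u_1+\frac18\Big[\sum_{t<T}\phi_r(u_t-u_{t+1})+(1-q)\phi_r(u_T)\Big].$$
For $0<r\le1$, this is a convex, $\frac12$-smooth $r$-chain. Apply Theorem 8 to $f_r$ and $\bar\mu$. The resulting robust risks are $1$-smooth and $\mu$-strongly convex.

Differentiation shows that the quadratic $f_0(U_c^\top\theta)+\frac{\bar\mu}2\|\theta\|^2$ is minimized at $U_cu^*\in\Theta$. Also $|f_r-f_0|\le r\sqrt T$ on the unit ball. For every $\hat\theta\in\Theta$, strong convexity gives
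$$\mathcal R_{\mathcal D_c}(\hat\theta)-\min_\Theta\mathcal R_{\mathcal D_c}\ge\frac{\bar\mu}2\sum_{t>t_*}\big((U_c^\top\hat\theta)_t-u_t^*\big)^2-2r\sqrt T.$$
We have $\sum_{t>t_*}(u_t^*)^2=q^{2t_*}-q^{2T}\ge\frac12q^{2t_*}$. By item 2 of Theorem 8 and the inequality $(w-w')^2\ge\frac12w'^2-w^2$, the excess risk of any learner, averaged over $c$, is at least
$$\frac{\bar\mu}8q^{2t_*}-r^2-2r\sqrt T.$$
Choose $r$, independently of $n$, small enough that this is at least $\frac{\bar\mu}{16}q^{2t_*}$.

Finally, $\beta/400\ge\sqrt\beta$ gives $t_*\le3+2\tau\le3\tau$. Therefore
$$\mathfrak M\ge\frac{\bar\mu}{16}\,e^{-18\tau\sqrt{\bar\mu}}\ge\frac{e^{-18}}{16\,\tau^2}\,e^{-18\tau\sqrt\mu}.$$
Since $T$ and $r$ do not depend on $n$, item 4 of Theorem 8 shows that the dimensions are polynomial in $n$. ∎
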